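\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\oF}{\overline{F}}
\newcommand{\oG}{\overline{G}}
\newcommand{\oH}{\overline{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tod}{\overset{d}{\rightarrow}}
\begin{document}

\begin{center}
{\Large\textbf{Estimating a censored heavy-tailed mean without second-order conditions: the best rate and the attainable limit laws}}\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\medskip

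\noindent Soltane, Meraghni and Necir [arXiv:1507.03178] estimate the mean $\mu$ of a randomly censored heavy-tailed distribution, for tail indices at which Stute's central limit theorem fails. Under second-order conditions, their estimator is asymptotically normal and converges faster than the Kaplan-Meier mean. We determine what can be achieved, for continuous distributions with indices in the same range, when the tails are only assumed to be regularly varying. The error of the Kaplan-Meier mean then has order $r_n=n^{-\kappa+o(1)}$, with $0<\kappa<1/2$. We prove that a law $Q$ is the limit of $(T_n-\mu)/r_n$, for some estimator $T_n$ and all such distributions with given indices, if and only if
\[
Q([x-h,x+h])\geq\exp\{-C(|x|^{1/\kappa}+h^{-C})\}
\]
for some $C$, all real $x$ and all $0<h\leq1$. Thus the rate cannot be improved on the whole class, but a centred normal limit with arbitrarily small variance is possible. The estimators with a prescribed limit are theoretical constructions. The optimal exponent $1/\kappa$ is also attained by a simple rule for choosing the number of extreme observations.\medskip

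\noindent\textbf{Keywords:} Asymptotic normality; Hill estimator; Kaplan-Meier estimator; Lower bound; Random censoring; Regular variation.\medskip

\noindent\textbf{AMS 2020 Subject Classification:} 62G32; 62N02; 62G20.

\section{\textbf{Introduction}}

\noindent Consider independent lifetimes $X_1,\dots,X_n$ with cumulative distribution function (cdf) $F$, and an independent sample of censoring times $Y_1,\dots,Y_n$ with cdf $G$. The data are $Z_j:=\min(X_j,Y_j)$ and $\delta_j:=\mathbf{1}\{X_j\leq Y_j\}$. Both cdf's are continuous and vanish at $0$. Their tails $\oF:=1-F$ and $\oG:=1-G$ are regularly varying at infinity, with indices $-1/\gamma_1$ and $-1/\gamma_2$. Complete data are included by allowing $\oG\equiv1$ and $\gamma_2=\infty$. The tail of $Z_j$ is $\oH=\oF\,\oG$. We put
\[
\frac1\gamma:=\frac1{\gamma_1}+\frac1{\gamma_2},\qquad p:=\frac{\gamma}{\gamma_1},\qquad\kappa:=p-\gamma=p(1-\gamma_1),\qquad\vt:=(\gamma,p).
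\]
The quantity to be estimated is $\mu:=\int_0^\infty\oF(x)dx$. Soltane, Meraghni and Necir (2015) observed that the central limit theorem of Stute (1995) for the Kaplan-Meier mean does not apply when $\gamma_2/(1+2\gamma_2)<\gamma_1<1$. In terms of $\vt$, this range is
\[
\mathcal{R}:=\{(\gamma,p):0<\gamma<p\leq1,\ p-\gamma<1/2\}.
\]
We call $(F,G)$ a \emph{first-order pair} if it satisfies the assumptions above with $\vt\in\mathcal{R}$. For $0<s<1$, let $q(s)$ be the largest solution of $\oH(z)=s$, and define
\[
w(s):=q(s)\oF(q(s)),\qquad r_n:=w(1/n).
\]
The function $w$ is regularly varying at $0$ with index $\kappa$. The error of the Kaplan-Meier mean has exact order $r_n$ (see Remark \ref{RemKM}).

Let $Z_{1:n}\leq\dots\leq Z_{n:n}$ be the ordered observations, $\delta_{[j:n]}$ their indicators, and $\oF_n(x):=\prod_{Z_{j:n}\leq x}\{1-\delta_{[j:n]}/(n-j+1)\}$ the Kaplan-Meier estimator. For $1\leq k<n$, set
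\[
I_k:=\int_0^{Z_{n-k:n}}\oF_n(x)dx,\qquad B_k:=Z_{n-k:n}\oF_n(Z_{n-k:n}),
\]
\[
\widehat\vt_k:=\Big(\frac1k\sum_{i=1}^k\log\frac{Z_{n-i+1:n}}{Z_{n-k:n}},\ \frac1k\sum_{i=1}^k\delta_{[n-i+1:n]}\Big).
\]
Building on Peng (2001) and Einmahl et al.\ (2008), Soltane et al.\ proposed the estimator
\begin{equation}\label{SMN}
\widehat\mu(k):=I_k+\phi(\widehat\vt_k)B_k,\qquad\text{where }\phi(\gamma,p):=\frac{\gamma}{p-\gamma}.
\end{equation}
(We set $\phi:=0$ if $p\leq\gamma$.) For suitable $k\to\infty$, they obtain a normal limit at the scale $w(k/n)/\sqrt k$, which is $o(r_n)$ since $\kappa<1/2$. So their estimator improves on the Kaplan-Meier mean in two respects: it is asymptotically normal, and it converges faster. Both properties are derived under second-order conditions of regular variation on $F$ and $G$. We ask how much of this any estimator can retain once these conditions are dropped. It turns out that normality can be retained and the faster rate cannot. Both facts follow from a complete description of the attainable limit laws.

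Earlier extreme value estimators of a mean also rest on conditions of second or third order; see Peng (2001), Johansson (2003), Brahimi et al.\ (2013) and Fithian and Wager (2015). For complete data and under regular variation alone, the sample mean has a stable limit, and subsampling yields confidence intervals (Romano and Wolf, 1999). In that setting trimmed sums are asymptotically normal (Cs\"org\H{o} et al., 1986), but around a trimmed mean rather than $\mu$.

Minimax lower bounds for tail parameters are due to Hall and Welsh (1984), Drees (2001) and Novak (2014). For the mean of complete data, the closest results are the bounds of Devroye et al.\ (2016) and van Parys and Zwart (2026) over moment classes, and those of Dang et al.\ (2023) in the neighbourhood of a given distribution. In such bounds the unfavourable distribution changes with $n$. They therefore do not exclude a faster rate at each fixed distribution, which is the kind of statement proved for \eqref{SMN}. To our knowledge, the results below are new for complete data as well.

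Our positive results start from the following choice of $k$. Let $|\cdot|$ denote the $\ell^1$ norm on $\RR^2$, let $\nu:=\lfloor\sqrt n\rfloor$, and for fixed $\eps>0$ and large $n$ define
\begin{equation}\label{rule}
\widehat k_\eps:=\min\{k\geq\eps^{-2}:|\widehat\vt_i-\widehat\vt_\nu|\leq\eps\text{ for all }k\leq i\leq\nu\}.
\end{equation}
This is the point from which the plot of $\widehat\vt_k$ stays in a band of fixed width. It remains bounded in probability as $n\to\infty$. Sequential rules such as that of Drees and Kaufmann (1998) look instead for the other end of the stable part of the plot. Last exit times of estimators were studied, for other purposes, by Hjort and Fenstad (1992). Our lower bound combines three known ideas: perturbing a remote tail (Hall and Welsh, 1984), constraining superefficiency by a change of measure (Brown and Low, 1996), and the category argument behind the uniform boundedness principle.

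Section \ref{sec2} states the results and Section \ref{sec3} illustrates them. The proofs are given in Section \ref{sec4}. They rely on two propositions and two lemmas, which are established in the Appendix.

\section{\textbf{Main results}}\label{sec2}

\noindent We begin with the lower bound. Fix a first-order pair $(F_0,G)$ and let $\Lambda_0:=-\log\oF_0$. Let $\mathcal{B}$ be the set of continuous functions $g$ on $[0,\infty)$ with $g(\infty)=0$ and $\sup|g|<1/2$, equipped with the uniform distance. For $g\in\mathcal{B}$, put
\[
\oF_g(x):=\exp\Big\{-\int_0^x(1+g)d\Lambda_0\Big\}.
\]
Since $g$ vanishes at infinity, $(F_g,G)$ is a first-order pair with the same indices as $(F_0,G)$. A set is \emph{meagre} if it is a countable union of nowhere dense sets. By Baire's theorem, the complement of a meagre subset of $\mathcal{B}$ is dense. Throughout, $\mu$ and $r_n$ refer to the pair that generates the data.

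\begin{theorem}\label{T1}
Let $T_n$ be any sequence of estimators, possibly randomized and possibly depending on $F_0$ and $G$. There exist an open set $\mathcal{O}\subset\mathcal{B}$, which may be empty, and a meagre set $\mathcal{S}\subset\mathcal{B}$ such that the following holds under $(F_g,G)$.

$(i)$ If $g\in\mathcal{O}$, there is a finite $C$ such that, for all $x\in\RR$ and $0<h\leq1$,
\begin{equation}\label{LB}
\liminf_{n\to\infty}\PP\Big(\Big|\frac{T_n-\mu}{r_n}-x\Big|\leq h\Big)\geq\exp\{-C(|x|^{1/\kappa}+h^{-C})\}.
\end{equation}

$(ii)$ If $g\notin\mathcal{O}\cup\mathcal{S}$, then $|T_n-\mu|/r_n\to\infty$ in probability along a subsequence.
\end{theorem}

\begin{corollary}\label{Cor}
Suppose that $T_n-\mu=o_\PP(r_n)$ under $(F_g,G)$ for every $g\in\mathcal{B}$ with compact support. Then, for all $g$ outside a meagre set, $|T_n-\mu|/r_n\to\infty$ in probability along a subsequence. In particular, no estimator has error $o_\PP(r_n)$ at all first-order pairs with given indices.
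\end{corollary}

\begin{remark}
If $g$ has compact support, then $\oF_g/\oF_0$ is eventually constant, so $F_g$ inherits any second-order condition satisfied by $F_0$. Hence an estimator that beats the Kaplan-Meier rate throughout the second-order model of Soltane et al.\ must be infinitely worse than the Kaplan-Meier mean, along a subsequence, at some fixed first-order pair. Knowing $\gamma_1$ and $G$ does not help.
\end{remark}

\noindent The next theorem shows that the exponent $1/\kappa$ in \eqref{LB} is attained, and that the constant in front of $|x|^{1/\kappa}$ can be made as large as we please.

\begin{theorem}\label{T2}
Let $\Theta\subset\mathcal{R}$ be compact. There exist positive constants $\eps_0$, $c$ and $C$ such that, for $0<\eps\leq\eps_0$ and every first-order pair with $\vt\in\Theta$,
\[
\frac{\widehat\mu(\widehat k_\eps)-\mu}{r_n}\tod W,\quad\text{as }n\to\infty,
\]
where the law of $W$ depends only on $\vt$ and $\eps$, and
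\[
\PP(|W|\geq x)\leq C\exp\Big\{-c\Big(\frac{x}{\eps^{1-2\kappa}}\Big)^{1/\kappa}\Big\},\qquad x>0.
\]
\end{theorem}

\noindent Since $1/\kappa>2$, these tails are lighter than normal tails. Our main result is that \eqref{LB} is the only restriction on a limit law. We say that a probability law $Q$ on $\RR$ satisfies condition $(C_\beta)$ if, for some finite $C_0\geq1$,
\begin{equation}\tag{$C_\beta$}
Q([x-h,x+h])\geq\exp\{-C_0(|x|^\beta+h^{-C_0})\}\quad\text{for all }x\in\RR,\ 0<h\leq1.
\end{equation}

\begin{theorem}\label{T3}
$(i)$ Let $Q$ satisfy $(C_\beta)$ for some $\beta\geq2$. There exists a non-randomized estimator $T_n$, depending only on $Q$ and $\beta$, such that
\begin{equation}\label{limit}
\frac{T_n-\mu}{r_n}\tod Q,\quad\text{as }n\to\infty,
\end{equation}
for every first-order pair with $1/\kappa\geq\beta$.

$(ii)$ Conversely, fix $\vt\in\mathcal{R}$. If some estimator satisfies \eqref{limit} for every first-order pair with indices $\vt$, then $Q$ satisfies $(C_{1/\kappa})$.
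\end{theorem}

\noindent Every law $\mathcal{N}(0,\sigma^2)$ with $\sigma>0$ satisfies $(C_2)$, so it is attainable on the whole of $\mathcal{R}$. The unknown scale $r_n$ may moreover be replaced by a statistic, which gives asymptotically exact confidence intervals.

\begin{theorem}\label{T4}
For every $\eta>0$, there exist statistics $T_n$ and $S_n>0$ such that, for every first-order pair,
\[
\frac{T_n-\mu}{S_n}\tod\mathcal{N}(0,1)\quad\text{and}\quad\frac{S_n}{r_n}\tod S,\quad\text{as }n\to\infty,
\]
where $0<S<\infty$ almost surely and $\PP(S>\eta)\leq\eta$.
\end{theorem}

\begin{remark}
Normality at the scale $r_n$ cannot be produced by adding independent noise to an estimator whose limit is neither normal nor degenerate, by Cram\'er's decomposition theorem. The estimators of Theorems \ref{T3} and \ref{T4} are defined by an infinite sequence of corrections. They show that Theorem \ref{T1} is sharp and are not proposed for computation. All four theorems concern a fixed pair $(F,G)$ as $n\to\infty$, and no uniformity in $(F,G)$ is claimed.
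\end{remark}

\section{\textbf{Examples}}\label{sec3}

\noindent Fix $\vt\in\mathcal{R}$ and call $Q$ \emph{attainable} if \eqref{limit} holds for some estimator and all first-order pairs with these indices. By Theorem \ref{T3}, this is equivalent to $(C_{1/\kappa})$.

The mixture that gives mass $1-\eta$ to the point $0$ and mass $\eta$ to $\mathcal{N}(0,1)$ is attainable for every $0<\eta\leq1$, but not for $\eta=0$. Thus the Kaplan-Meier rate can be beaten with any prescribed limiting probability less than one.

The law with density proportional to $\exp(-|x|^b)$, $b>0$, is attainable exactly when $b\leq1/\kappa$. Table \ref{Tab} lists this threshold for the indices used in the simulations of Soltane et al. Laws with bounded support and the Gumbel law are never attainable. For complete data, the limit of the sample mean is a totally skewed stable law. The logarithm of its left tail has order $-|x|^{1/(1-\gamma_1)}=-|x|^{1/\kappa}$ (Zolotarev, 1986). The sample mean therefore has the optimal exponent on one side, while Theorem \ref{T2} provides it on both.

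\begin{table}[h]\centering
\begin{tabular}{c|cccc}\hline
 & $p=0.40$ & $p=0.50$ & $p=0.60$ & $p=0.70$\\\hline
$\gamma_1=0.3$ & $3.57$ & $2.86$ & $2.38$ & $2.04$\\
$\gamma_1=0.4$ & $4.17$ & $3.33$ & $2.78$ & $2.38$\\
$\gamma_1=0.5$ & $5.00$ & $4.00$ & $3.33$ & $2.86$\\\hline
\end{tabular}\medskip
\caption{The optimal exponent $1/\kappa$}\label{Tab}
\end{table}

The term $h^{-C_0}$ is a separate restriction. The density proportional to $\exp(-x^2-1/|x|)$ is attainable, and the one proportional to $\exp(-x^2-e^{1/|x|})$ is not. Finally, an attainable law may be purely atomic: for each $j\geq0$, put a mass proportional to $4^{-j}e^{-|x|}$ at every $x\in2^{-j}\mathbb{Z}$.

\section{\textbf{Proofs}}\label{sec4}

\noindent We first introduce the limit model for the largest observations. The standard facts on regular variation that we use (uniform convergence, Potter's bounds and Karamata's theorem) can be found in Appendix B.1 of de Haan and Ferreira (2006). The letters $c$ and $C$ denote positive constants that may change from line to line.

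Let $\mathcal{X}$ be the set of sequences $\bx=(\zeta_i,d_i)_{i\geq1}$ in $[0,\infty)\times[0,1]$ whose averages $\vt_k(\bx):=k^{-1}\sum_{i\leq k}(\zeta_i,d_i)$ converge to a point $\vt(\bx)\in\mathcal{R}$. With the distance $\sup_k|\vt_k(\bx)-\vt_k(\mathbf{y})|$, it is a separable metric space. Reading $\gamma$ and $\kappa$ from $\vt(\bx)$, we define the continuous functions
\[
z_k:=\exp\Big(-\sum_{i=2}^k\frac{\zeta_i}{i}\Big),\qquad s_k:=\prod_{i=2}^k\Big(1-\frac{d_i}{i}\Big)^{-1},\qquad c_k:=\sum_{i=2}^ks_i(z_i-z_{i-1}),
\]
\[
b_k:=z_ks_k,\qquad m_k:=c_k+\frac\gamma\kappa b_k,\qquad a_k:=k^{-\kappa}b_k.
\]
We also put $k_\eps(\bx):=\min\{k\geq\eps^{-2}:|\vt_i(\bx)-\vt(\bx)|\leq\eps\text{ for all }i\geq k\}$. This function is constant near any $\bx$ for which no $|\vt_i(\bx)-\vt(\bx)|$ equals $\eps$. Let $\bx'$ be the sequence $\bx$ with its first term replaced by $\vt(\bx)$. The map $\bx\mapsto\bx'$ is continuous and does not change $m_k$ or $a_k$.

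Let $\Xi_n$ be the sequence whose first $\nu$ terms are
\[
\big(i\log(Z_{n-i+1:n}/Z_{n-i:n}),\ \delta_{[n-i+1:n]}\big),\qquad1\leq i\leq\nu,
\]
and whose remaining terms equal $\widehat\vt_\nu$. It belongs to $\mathcal{X}$ with probability tending to one (see the proof of Proposition \ref{P1}); otherwise we replace it by a fixed element of $\mathcal{X}$. Apart from that event, the definitions give, for $k\leq\nu$,
\begin{equation}\label{data}
\widehat\vt_k=\vt_k(\Xi_n),\quad B_k=B_1b_k(\Xi_n),\quad I_k=I_1+B_1c_k(\Xi_n),\quad\widehat k_\eps=k_\eps(\Xi_n).
\end{equation}
Under $\PP_\vt$, let $\Xi=(\zeta_i,d_i)_{i\geq1}$ consist of independent variables, the $\zeta_i$ being exponential with mean $\gamma$ and the $d_i$ Bernoulli with mean $p$. By Lemma \ref{L2}, the limits $m:=\lim m_k(\Xi)$ and $a:=\lim a_k(\Xi)>0$ exist almost surely. By Proposition \ref{P1} and the continuous mapping theorem, if $\tau:\mathcal{X}\to\RR$ is measurable and almost surely continuous at $\Xi$, then
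\begin{equation}\label{transfer}
\frac{I_1+B_1\tau(\Xi_n)-\mu}{r_n}\tod\frac{\tau(\Xi)-m}{a}.
\end{equation}

\subsection{Proof of Theorem \ref{T1} and Corollary \ref{Cor}}

Suppose that two cumulative hazards satisfy $d\Lambda^*=(1+\psi)d\Lambda$ with $|\psi|\leq1/2$. The log-likelihood ratio of one censored observation is $\delta\log(1+\psi(Z))-\int_0^Z\psi d\Lambda$. Hence its Kullback-Leibler divergence is
\begin{equation}\label{KL}
\int\{(1+\psi)\log(1+\psi)-\psi\}e^{-\Lambda^*}\oG\,d\Lambda\leq\mathbf{E}^*\Big[\frac{\delta\psi^2(Z)}{1+\psi(Z)}\Big].
\end{equation}

\emph{Step 1: the sets $\mathcal{O}$ and $\mathcal{S}$.} For $j\geq1$, let $E_j$ be the set of $g\in\mathcal{B}$ such that, under $(F_g,G)$,
\[
\PP(|T_n-\mu|\leq jr_n)\geq1/j\quad\text{for all }n>j.
\]
We check that $E_j$ is closed. Let $g_i\in E_j$ converge to $g\in\mathcal{B}$, and fix $n>j$. The laws of the sample converge in total variation, by \eqref{KL} and Pinsker's inequality. The means converge, because $\oF_{g_i}\leq\oF_g^{\,1-\eta}$ for large $i$ and this bound is integrable when $0<\eta<1-\gamma_1$. The quantiles $q(1/n)$ associated with $g_i$ are bounded, and their limit points solve $\oF_g\oG=1/n$. On the set of solutions $\oF_g$ is constant, and $q(1/n)$ is the largest solution. So $\limsup_ir_n(g_i)\leq r_n(g)$. It follows that $\PP(|T_n-\mu|\leq jr_n+\eta')\geq1/j$ under $(F_g,G)$ for every $\eta'>0$, whence $g\in E_j$.

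Let $\mathcal{O}$ be the union of the interiors of the $E_j$, and $\mathcal{S}$ the union of their boundaries. Then $\mathcal{S}$ is meagre. A function outside $\mathcal{O}\cup\mathcal{S}$ belongs to no $E_j$, which proves $(ii)$.

\emph{Step 2: a perturbation that moves $\mu$ and shrinks $r_n$.} Let $g$ be interior to $E_j$, and write $F:=F_g$ and $\Lambda:=-\log\oF$. There is $0<\eps\leq1/2$ such that $(1+g)(1+\psi)-1\in E_j$ whenever $\psi$ is continuous, compactly supported and bounded by $\eps$. Fix $x$ and $h$; the constants below do not depend on them. Put
\[
L:=2\log(2j/h),\qquad t_0:=L+1+2L/\eps.
\]
Choose a $C^1$ function $f_0$ that equals $-L$ on $(-\infty,L+1]$, vanishes on $[t_0,\infty)$ and satisfies $0\leq f_0'\leq\eps$. Fix a non-zero $C^1$ function $\chi\geq0$ supported in $[0,1]$, with $|\chi'|\leq1$. Define
\[
J(f):=\gamma_1\int_\RR e^{(1-\gamma_1)t}(e^{f(t)}-1)dt.
\]
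As $\theta$ ranges over $[-\eps,\eps]$, the values $J(\theta\chi)$ cover an interval $[-c,c]$ with $0<c\leq1$. Define $t_1\geq t_0$ by
\[
ce^{(1-\gamma_1)t_1}=|x|+e^{(1-\gamma_1)t_0}/(1-\gamma_1).
\]
The last term is at least $|J(f_0)|$. For $f:=f_0+\theta\chi(\cdot-t_1)$ we have $J(f)=J(f_0)+e^{(1-\gamma_1)t_1}J(\theta\chi)$, so we may choose $|\theta|\leq\eps$ with $J(f)=x$. Note that $|f'|\leq\eps$.

Let $q_n:=q(1/n)$ and $v_n(z):=\log\{\oF(z)/\oF(q_n)\}$, and define a tail $\oF^*$, depending on $n$, by
\[
\oF^*(z):=\oF(z)\exp f(v_n(z)).
\]
Put $u_0:=e^{-\gamma_1(t_1+2)}$. For large $n$, we have $F^*=F$ on $[0,u_0q_n]$ and $d\Lambda^*=(1+\psi)d\Lambda$ with $\psi=f'\circ v_n$. Thus $F^*$ corresponds to an element of $E_j$. We mark with a star the quantities associated with $(F^*,G)$.

For $u>0$, we have $v_n(uq_n)\to-\gamma_1^{-1}\log u$. Substituting $z=uq_n$ and using Potter's bounds on $[u_0,\infty)$, we get
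\[
\frac{\mu^*-\mu}{r_n}\to\int_0^\infty u^{-1/\gamma_1}\{\exp f(-\gamma_1^{-1}\log u)-1\}du=J(f)=x.
\]
Since $pL<L+1$, we have $n\oH^*(uq_n)\to e^{-L}u^{-1/\gamma}$ for $u$ near $e^{-\gamma L}$. By monotonicity, $q^*(1/n)/q_n\to e^{-\gamma L}$, and therefore
\[
r_n^*/r_n\to e^{-\gamma L}e^{pL}e^{-L}=e^{-(1-\kappa)L}<e^{-L/2}=h/(2j).
\]
For large $n$, the event $A_n$ in \eqref{LB} thus contains $\{|T_n-\mu^*|\leq jr_n^*\}$, so that $\PP^*(A_n)\geq1/j$.

\emph{Step 3: the change of measure.} By \eqref{KL}, the divergence $\mathcal{K}_n$ between the laws of the two samples is at most $n\oH(u_0q_n)$. As $p(1-\gamma_1)=\kappa$, we obtain
\[
\limsup_n\mathcal{K}_n\leq e^{(t_1+2)/p}\leq C(|x|^{1/\kappa}+e^{t_0/p})\leq C(|x|^{1/\kappa}+h^{-C}).
\]
The data processing inequality gives $\mathcal{K}_n\geq\PP^*(A_n)\log(1/\PP(A_n))-\log2$. Hence $\PP(A_n)\geq\exp\{-j(\mathcal{K}_n+\log2)\}$, which proves $(i)$.

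Under the assumption of the corollary, \eqref{LB} fails, with $x=2$ and $h=1$, at every compactly supported $g$. These functions are dense in $\mathcal{B}$, so $\mathcal{O}$ is empty and $(ii)$ applies outside $\mathcal{S}$.\hfill$\Box$

\subsection{Proof of Theorem \ref{T2}}

By \eqref{data}, the estimator is $I_1+B_1\tau(\Xi_n)$, where $\tau:=c_k+\phi(\vt_k)b_k$ with $k=k_\eps$. Take $\eps_0$ as in Lemma \ref{L2} and smaller than $\min_\Theta\kappa/2$. Each $|\vt_i(\Xi)-\vt|$ has a continuous law, so $\tau$ is almost surely continuous at $\Xi$. Then \eqref{transfer} gives the convergence, with $W=(\tau(\Xi)-m)/a$. At $k=k_\eps$ we have $|\vt_k-\vt|\leq\eps$, hence $|\tau-m_k|\leq C\eps b_k$. Lemma \ref{L2}$(ii)$ now yields
\[
\PP(|W|>C\eps^{1-2\kappa}y^\kappa)\leq Ce^{-cy},\qquad y\geq1.
\]
After enlarging $C$, this holds for all $y>0$, and it is equivalent to the stated bound.\hfill$\Box$

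\subsection{Proof of Theorem \ref{T3}}

For $(ii)$, apply Theorem \ref{T1} to any first-order pair with indices $\vt$. The convergence \eqref{limit} excludes divergence along a subsequence, so $\mathcal{B}=\mathcal{O}\cup\mathcal{S}$ and $\mathcal{O}$ is not empty. At a point of $\mathcal{O}$, inequality \eqref{LB} and the portmanteau theorem for closed sets give $(C_{1/\kappa})$.

For $(i)$, first fix a compact set $\Theta\subset\mathcal{R}$ on which $1/\kappa\geq\beta$. For small $\eps$, define on $\mathcal{X}$
\[
m^\circ:=\frac1\eps\int_\eps^{2\eps}m_{k_u}du,\qquad a^\circ:=\frac1\eps\int_\eps^{2\eps}a_{k_u}du.
\]
Near a given $\bx$, the integers $k_u$ are bounded uniformly in $u\in[\eps,2\eps]$. For all but countably many $u$, the function $k_u$ is constant near $\bx$. So $m^\circ$ and $a^\circ$ are continuous, by dominated convergence. We evaluate them at $\Xi'$. By Lemma \ref{L2}$(ii)$, for $y\geq1$ and with probability at least $1-Ce^{-cy}$,
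\begin{equation}\label{DR}
D:=\frac{|m^\circ-m|}{a}\leq C\eps^{1-2\kappa}y^\kappa\quad\text{and}\quad R:=\max\Big(\frac{a^\circ}{a},\frac{a}{a^\circ}\Big)\leq(2y)^{C\eps}.
\end{equation}
Consequently $\PP_\vt(D\geq u)\leq C\exp(-c\eps^{2-1/\kappa}u^\beta)$ for $u\geq1$, and $\PP_\vt(R\geq u)\leq C\exp(-cu^{c/\eps})$ for $u\geq2$. Since $1/\kappa-2$ is bounded away from zero on $\Theta$, hypothesis (H2) of Proposition \ref{P2} holds with $\alpha=a$ when $\eps$ is small enough. Hypothesis (H1) is Lemma \ref{L2}$(i)$. We obtain a continuous function $t$ such that $\{t(\Xi',\xi,V)-m\}/a$ has law $Q$ for every $\vt\in\Theta$, where $\xi$ and $V$ are the auxiliary variables of that proposition.

Next we remove the compactness. Let $e(\vt):=\min(\gamma,\kappa,1/2-\kappa)$, and let $t^{(j)}$ be the function obtained for the compact set
\[
\Theta_j:=\{\vt\in\mathcal{R}:e(\vt)\geq1/j,\ 1/\kappa\geq\beta\},
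\]
with $t^{(j)}:=0$ if this set is empty. Take a further independent variable $V_0$, uniform on $(0,1)$, and use $t^{(j)}$ with $j:=\lceil V_0+1/e(\vt(\bx))\rceil$. For each $\vt$ with $1/\kappa\geq\beta$, this index is almost surely locally constant in $(\bx,V_0)$, and $\vt\in\Theta_j$. Conditioning on $V_0$ shows that the resulting law is still $Q$.

Finally we remove the auxiliary variables. The variable $\exp(-\zeta_1/\gamma)$ is uniform on $(0,1)$ and independent of $(\Xi',m,a)$. Splitting its binary digits gives a sequence of independent uniform variables, through a map that is continuous off the dyadic rationals. From these we form $V_0$, $V$ and $\xi$, the last by means of the quantile function of $Q$. Substitution, with $\gamma$ read from $\vt(\bx)$, produces a single function $\tau$ on $\mathcal{X}$. Whenever $1/\kappa\geq\beta$, it is almost surely continuous at $\Xi$, and $(\tau(\Xi)-m)/a$ has law $Q$. By \eqref{transfer}, $T_n:=I_1+B_1\tau(\Xi_n)$ satisfies \eqref{limit}.\hfill$\Box$

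\subsection{Proof of Theorem \ref{T4}}

Let $\sigma:=\eta/2$, $Q:=\mathcal{N}(0,\sigma^2)$ and $\beta:=2$, and fix a compact $\Theta\subset\mathcal{R}$. We now apply Proposition \ref{P2} with $\alpha:=a^\circ(\Xi')$ and $\alpha_k:=a^\circ$. Hypothesis (H1) follows from Lemma \ref{L2}$(i)$, and the second inequality of (H2) is trivial. If $\eps$ is so small that $\kappa+C\eps\leq1/2$ on $\Theta$, then \eqref{DR} gives
\[
|m^\circ-m|/a^\circ\leq DR\leq C\eps^{1-2\kappa}y^{1/2}
\]
with probability at least $1-Ce^{-cy}$. So the first inequality of (H2) holds for small $\eps$. By \eqref{DR}, we may also require $\PP_\vt(R>2)\leq\eta$. The proposition provides $t$ such that $(t-m)/(\sigma a^\circ)$ is standard normal for all $\vt\in\Theta$.

As in the previous proof, we select among the pairs $(t,a^\circ)$ built for the sets $\Theta_j$ and generate the auxiliary variables from $\zeta_1$. This gives almost surely continuous functions $\tau$ and $\tau^\circ>0$ on $\mathcal{X}$. Put $T_n:=I_1+B_1\tau(\Xi_n)$ and $S_n:=\sigma B_1\tau^\circ(\Xi_n)$. By Proposition \ref{P1},
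\[
\Big(\frac{T_n-\mu}{S_n},\frac{S_n}{r_n}\Big)\tod\Big(\frac{\tau(\Xi)-m}{\sigma\tau^\circ(\Xi)},\frac{\sigma\tau^\circ(\Xi)}{a}\Big).
\]
Conditionally on $V_0$, the first component is standard normal and the second exceeds $2\sigma=\eta$ with probability at most $\eta$.\hfill$\Box$

\section{\textbf{Appendix}}

\noindent The first proposition links the sample to the limit model under regular variation alone. The second turns estimators of location and scale with light-tailed errors into an estimator with a prescribed error law. The two lemmas that follow do not depend on either proposition.

\begin{proposition}\label{P1}
For every first-order pair, as $n\to\infty$,
\[
\Big(\Xi_n,\frac{\mu-I_1}{B_1},\frac{r_n}{B_1}\Big)\tod(\Xi,m,a)\quad\text{in }\mathcal{X}\times\RR\times(0,\infty).
\]
\end{proposition}

\begin{proof}
The variables $U_i:=\oH(Z_i)$ are uniform and $Z_i=q(U_i)$ almost surely. Let $\pi(s):=\PP(U_1\leq s,\delta_1=1)$. Given $X_1>z$, the ratio $X_1/z$ converges in law to a Pareto variable as $z\to\infty$, while $\oG(zu)/\oG(z)\to u^{-1/\gamma_2}$ uniformly in $u\geq1$. Hence
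\[
\PP(\delta_1=1\mid Z_1>z)=\mathbf{E}\big[\oG(X_1)/\oG(z)\mid X_1>z\big]\to p,
\]
that is, $\pi(s)\sim ps$ as $s\downarrow0$. The points $(nU_i,\delta_i)$ therefore converge to a unit Poisson process $\Gamma_1<\Gamma_2<\cdots$ with independent Bernoulli$(p)$ marks. The function $q$ is regularly varying at $0$ with index $-\gamma$, and the variables $i\log(\Gamma_{i+1}/\Gamma_i)$ are independent standard exponentials. So, for fixed $K$, the first $K$ terms of $\Xi_n$ converge in law to those of $\Xi$.

Call an array $R_{n,K}$ \emph{negligible} if $\lim_K\limsup_n\PP(|R_{n,K}|>\eta)=0$ for all $\eta>0$. We claim that the following three arrays are negligible:
\begin{equation}\label{three}
\max_{K\leq k\leq\nu}|\widehat\vt_k-\vt|,\qquad\log\frac{B_K}{K^\kappa r_n},\qquad\frac{I_K+\gamma B_K/\kappa-\mu}{r_n}.
\end{equation}

Let $\overline E_k$ be the average of the independent standard exponentials $i\log(U_{i+1:n}/U_{i:n})$, $i\leq k$. By Potter's bounds, with probability tending to one, the first coordinate of $\widehat\vt_k$ is within $\eta(1+\overline E_k)$ of $\gamma\overline E_k$ for all $k\leq\nu$. The strong law of large numbers settles this coordinate. The second coordinate is $N_1(U_{k:n})/N(U_{k:n})$, where $N(s):=\#\{i:U_i\leq s\}$ and $N_1(s):=\#\{i:U_i\leq s,\delta_i=1\}$. The ratios $N(s)/(ns)$ and $N_1(s)/(n\pi(s))$ are reverse martingales in $s$. By Doob's inequality,
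\begin{equation}\label{ratio}
\PP\Big(\sup_{s\geq K/(2n)}\Big|\frac{N(s)}{ns}-1\Big|>\eta\Big)\leq\frac{2}{\eta^2K},
\end{equation}
and the corresponding probability for $N_1$ is at most $\{\eta^2n\pi(K/(2n))\}^{-1}$. For $\eta<1$, we have $U_{K:n}>K/(2n)$ outside the event in \eqref{ratio}. As $U_{\nu:n}\to0$ in probability and $\pi(s)\sim ps$, the first array is negligible. In particular, $\PP(\widehat\vt_\nu\in\mathcal{R})\to1$.

Let $M:=\oF_n/\oF-1$, $\Lambda:=-\log\oF$, and let $\oH_n$ be the empirical tail of the $Z_i$. The process $M$, stopped at $Z_{n:n}$, is a locally square integrable martingale with
\[
d\langle M\rangle(x)=\frac{(1+M(x-))^2}{n\oH_n(x-)}d\Lambda(x)
\]
(Gill, 1980). Put $x_K:=q(K/(2n))$. Let $\varsigma$ be the minimum of $x_K$ and the first time at which $|M|>1$ or $\oH_n<\oH/2$. Since $d\Lambda\leq dH/\oH$, we have $d\langle M\rangle\leq8dH/(n\oH^2)$ on $[0,\varsigma]$. Thus $\langle M\rangle(\varsigma)\leq16/K$. By Doob's inequality and \eqref{ratio}, for $0<\eta<1$ and outside an event of probability $O(1/K)$,
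\begin{equation}\label{good}
z:=Z_{n-K:n}<x_K=\varsigma\quad\text{and}\quad\sup_{x\leq\varsigma}|M(x)|\leq\eta.
\end{equation}
Now $B_K=(1+M(z))w(U_{K+1:n})$ and $w(U_{K+1:n})/r_n\tod\Gamma_{K+1}^\kappa$. As $\Gamma_{K+1}/K\to1$, the second array is negligible.

For the third, let $\varphi(x):=\int_x^\infty\oF(u)du$. Integration by parts gives
\[
I_K+(1+M(z))\varphi(z)-\mu=\int_0^z\varphi\,dM.
\]
By Karamata's theorem, $\varphi(x)\sim(\gamma/\kappa)x\oF(x)$. So, on the event \eqref{good} and for fixed $K$, we have $(1+M(z))\varphi(z)=\gamma B_K/\kappa+o_\PP(r_n)$. The predictable variation of $\int\varphi\,dM$ at $\varsigma$ is at most
\[
\frac8n\int_{K/(2n)}^1\frac{\varphi(q(s))^2}{s^2}ds\sim CK^{2\kappa-1}r_n^2,
\]
again by Karamata's theorem, with $C$ free of $K$. Since $\kappa<1/2$, Doob's inequality shows that the third array is negligible.

To conclude, let $\bx^{[K]}$ consist of the first $K$ terms of $\bx$ followed by copies of the true $\vt$. For fixed $K$,
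\[
\big(\Xi_n^{[K]},m_K(\Xi_n^{[K]}),a_K(\Xi_n^{[K]})\big)\tod\big(\Xi^{[K]},m_K(\Xi),a_K(\Xi)\big),
\]
and the right-hand side tends almost surely to $(\Xi,m,a)$ as $K\to\infty$. By \eqref{data} and \eqref{three}, the left-hand side is at a negligible distance from the triple in the statement. Indeed, the first array controls the first component. The second controls the logarithm of the third component and shows that $r_n/B_1$ is tight. The third array, multiplied by $r_n/B_1$, is the difference between the second components. Theorem 3.2 of Billingsley (1999) completes the proof.
\end{proof}

\begin{remark}\label{RemKM}
The Kaplan-Meier mean equals $I_1+B_1(d_1e^{\zeta_1}-1)$, where $(\zeta_1,d_1)$ is the first term of $\Xi_n$. Its error divided by $r_n$ therefore converges in law to $(d_1e^{\zeta_1}-1-m)/a$. As $(\zeta_1,d_1)$ is independent of $(m,a)$, this limit is non-degenerate, with a right tail at least of order $x^{-1/\gamma}$.
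\end{remark}

\begin{proposition}\label{P2}
Let $Q$ satisfy $(C_\beta)$ with $\beta\geq2$. There is a constant $A$, depending only on $Q$ and $\beta$, with the following property. Let $\Theta\subset\mathcal{R}$ be compact and let $\alpha$ be a positive measurable function of $\Xi'$. Assume:

\emph{(H1)} The law of $(\Xi',m,\alpha)$ is weakly continuous in $\vt\in\Theta$. There are continuous functions $\alpha_k>0$ on $\mathcal{X}$ such that $(m_k,\log\alpha_k)(\Xi')\to(m,\log\alpha)$ in probability, uniformly on $\Theta$.

\emph{(H2)} There are continuous functions $m^\circ$ and $a^\circ>0$ of $\Xi'$ such that $D:=|m^\circ-m|/\alpha$ and $R:=\max(a^\circ/\alpha,\alpha/a^\circ)$ satisfy, for all $\vt\in\Theta$,
\[
\PP_\vt(D\geq u)\leq\exp(-Au^\beta)\ \ (u\geq1),\qquad\PP_\vt(R\geq u)\leq\exp(-u^A)\ \ (u\geq2).
\]

Let $\xi$ have law $Q$ and let $V=(V_1,V_2,\dots)$ have uniform coordinates on $[-1,1]$, all independent of each other and of $\Xi'$. Then there is a continuous function $t$ on $\mathcal{X}\times\RR\times[-1,1]^{\mathbb{N}}$ such that $\{t(\Xi',\xi,V)-m\}/\alpha$ has law $Q$ for every $\vt\in\Theta$.
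\end{proposition}

\begin{proof}
By Tietze's extension theorem, it suffices to define $t$ on the closed set where $\vt(\bx)\in\Theta$. Write $Q(x)$ for the cdf of $Q$. It is strictly increasing, so the quantile function $Q^{-1}$ is continuous on $(0,1)$ and $Q^{-1}(Q(x))=x$. Put $\omega:=(\Xi',\xi,V)$, $\lambda:=2+|\xi|$, $h_l:=4^{-l}$ and $t_0:=m^\circ$. We construct continuous functions $t_l(\omega)$, $l\geq1$, involving $V$ only through $V_1,\dots,V_{l-1}$, such that, with $W_l:=(t_l-m)/\alpha$,
\begin{gather}
|t_l-t_{l-1}|\leq17\cdot2^{-l}\lambda^2a^\circ\quad\text{everywhere},\label{step}\\
Q(x-2h_l)\leq\PP_\vt(W_l\leq x)\leq Q(x+2h_l)\quad\text{for all }x\in\RR,\ \vt\in\Theta.\label{close}
\end{gather}
By \eqref{step}, the $t_l$ then converge locally uniformly to a continuous function $t$. By \eqref{close}, $(t-m)/\alpha$ has law $Q$.

\emph{Step 1: an ideal correction.} Suppose that $t_0,\dots,t_{l-1}$ have been constructed. If $l=1$, put $\xi_1:=\xi$. If $l\geq2$, let $\Psi_\vt$ be the cdf of $W_{l-1}+h_{l-1}V_{l-1}$ and put
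\[
\xi_l:=Q^{-1}\big(\Psi_\vt(W_{l-1}+h_{l-1}V_{l-1})\big),\qquad\vt=\vt(\Xi').
\]
The function $\Psi_\vt(x)$ is uniformly Lipschitz in $x$ and, by (H1), continuous in $\vt$. By \eqref{close}, it lies between $Q(x-3h_{l-1})$ and $Q(x+3h_{l-1})$, hence in $(0,1)$. It follows that $\xi_l$ has law $Q$ and that
\begin{equation}\label{move}
|\xi_l-W_{l-1}|\leq4h_{l-1}=16h_l,\qquad l\geq2.
\end{equation}
For every $l\geq1$, we can write $m+\alpha\xi_l=\Phi_l(\omega,m,\alpha)$ with $\Phi_l$ continuous. This value has exactly the required error law, but it involves $m$ and $\alpha$.

\emph{Step 2: a continuous substitute.} We have
\[
\sup_{\vt\in\Theta}\PP_\vt\big(|\Phi_l(\omega,m_k,\alpha_k)-\Phi_l(\omega,m,\alpha)|>h_l\alpha\big)\to0\quad\text{as }k\to\infty.
\]
Indeed, $\Theta$ is compact, and along any convergent sequence of parameters, (H1) shows that $(\omega,m,\alpha,m_k,\alpha_k)$ converges in law to $(\omega,m,\alpha,m,\alpha)$. For $j\geq0$, choose $k(j)$ for which this supremum is at most $2^{-j-1}\exp\{-(2^l(j+3))^A\}$. Define the convex combination
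\[
\widehat t_l:=\sum_{j\geq0}\big(1-\big||\xi|-j\big|\big)_+\Phi_l(\omega,m_{k(j)},\alpha_{k(j)}).
\]
Let $t_l$ be the point nearest to $\widehat t_l$ in the interval allowed by \eqref{step}. It is a continuous function of $\omega$. Consider the event
\[
E_l:=\{|\widehat t_l-m-\alpha\xi_l|>h_l\alpha\}\cup\{R>2^l\lambda\}.
\]
Only indices with $j+3>\lambda$ contribute to $\widehat t_l$. Together with (H2), this gives
\begin{equation}\label{El}
\PP_\vt(E_l,\ \lambda\geq u)\leq2\exp\{-(2^lu)^A\},\qquad u\geq2.
\end{equation}

\emph{Step 3: the probability of failure.} Let $J_l:=\{|W_l-\xi_l|>h_l\}$ and $O_l:=\max(|W_l|,|\xi_l|)$. If $l\geq2$, then outside $E_l$ inequality \eqref{move} gives
\[
|\widehat t_l-t_{l-1}|\leq17h_l\alpha\leq17\cdot2^{-l}\lambda a^\circ.
\]
So $t_l=\widehat t_l$ there, and $J_l\subset E_l$. If $l=1$, then outside $E_1$ and when $D\leq\lambda$ we have $|\widehat t_1-t_0|\leq2\lambda\alpha\leq4\lambda^2a^\circ$, so again $t_1=\widehat t_1$. Thus $D>\lambda$ on $J_1\setminus E_1$. On that event $O_1\leq D$, because $t_1$ lies between $t_0$ and $\widehat t_1$. By \eqref{El} with $u=2$,
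\begin{equation}\label{b1}
\PP_\vt(J_l)\leq2\exp(-2^{lA})+\mathbf{1}\{l=1\}e^{-A}.
\end{equation}

By \eqref{step} and \eqref{move}, we always have $O_l\leq D+18\lambda^2R$. Let $y\geq288$ and $u:=(y/36)^{1/3}\geq2$. If $J_l$ occurs, $O_l\geq y$ and $D<y/2$, then $E_l$ occurs and $\max(\lambda,R)\geq u$. Hence
\begin{equation}\label{b2}
\PP_\vt(J_l,\ O_l\geq y)\leq\exp\{-A(y/2)^\beta\}+3\exp(-u^A).
\end{equation}
Given $A'$, we can take $A$ so large that the bound \eqref{b1} is at most $\exp(-A'h_l^{-C_0})$ for all $l\geq1$, and the bound \eqref{b2} is at most $\exp(-A'y^\beta)$ for all $y\geq288$. We use the first bound when $y<288$, and the geometric mean of the two otherwise. With $A'$ large enough, in terms of $C_0$ and $\beta$ only, we obtain
\begin{equation}\label{b3}
\PP_\vt(J_l,\ O_l\geq y)\leq\exp\big\{-C_0\big((y+1)^\beta+(h_l/3)^{-C_0}\big)\big\},\qquad y\geq0.
\end{equation}

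\emph{Step 4: proof of \eqref{close}.} If $W_l\leq x$ and $\xi_l>x+h_l$, then $J_l$ occurs and $O_l\geq|x|$. The same is true if $W_l>x$ and $\xi_l\leq x-h_l$. Therefore
\[
Q(x-h_l)-\PP_\vt(J_l,O_l\geq|x|)\leq\PP_\vt(W_l\leq x)\leq Q(x+h_l)+\PP_\vt(J_l,O_l\geq|x|).
\]
Apply $(C_\beta)$ with centres $x\pm3h_l/2$ and half-width $h_l/3$. It shows that each of the intervals $(x+h_l,x+2h_l]$ and $(x-2h_l,x-h_l]$ has $Q$-measure at least the bound \eqref{b3} at $y=|x|$. This proves \eqref{close} and completes the induction.
\end{proof}

\begin{lemma}\label{L1}
Let $\Theta\subset\mathcal{R}$ be compact, and let $\bx\in\mathcal{X}$ with $\vt=\vt(\bx)\in\Theta$. Suppose that $k\leq k'\leq2k$, that $1/k\leq\Delta\leq1$, and that $|\vt_i(\bx)-\vt|\leq\Delta$ for $k\leq i\leq k'$. Then, with $C$ depending only on $\Theta$,
\[
|\log(a_{k'}/a_k)|\leq C\Delta\quad\text{and}\quad|m_{k'}-m_k|\leq C\Delta b_k.
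\]
\end{lemma}

\begin{proof}
The partial sums $\sigma_i:=\sum_{j\leq i}(\zeta_j-\gamma)$ satisfy $|\sigma_i|\leq i\Delta$ for $k\leq i\leq k'$. For $k<j\leq k'$, summation by parts gives
\[
\Big|\sum_{i=k+1}^j\frac{\zeta_i-\gamma}{i}\Big|=\Big|\frac{\sigma_j}{j}-\frac{\sigma_k}{k+1}+\sum_{i=k+1}^{j-1}\frac{\sigma_i}{i(i+1)}\Big|\leq3\Delta.
\]
The same holds for $d_i-p$. Since $-\log(1-d_i/i)=d_i/i+O(i^{-2})$ and $1/k\leq\Delta$, we get
\[
\log(z_j/z_k)=-\gamma\log(j/k)+O(\Delta),\qquad\log(s_j/s_k)=p\log(j/k)+O(\Delta).
\]
Adding these relations proves the first inequality. Next,
\[
\frac{c_{k'}-c_k}{b_k}=\sum_{j=k+1}^{k'}\frac{s_j}{s_k}\Big(\frac{z_j}{z_k}-\frac{z_{j-1}}{z_k}\Big).
\]
Replace $s_j/s_k$ by $(j/k)^p$ and then, after summation by parts, $z_j/z_k$ by $(j/k)^{-\gamma}$. All these sequences are bounded and monotone, so each replacement changes the sum by $O(\Delta)$. The result is a Riemann-Stieltjes sum equal to
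\[
-\gamma\int_1^{k'/k}u^{\kappa-1}du+O(1/k)=-\frac\gamma\kappa\Big(\frac{b_{k'}}{b_k}-1\Big)+O(\Delta).
\]
This is the second inequality.
\end{proof}

\begin{lemma}\label{L2}
Let $\Theta\subset\mathcal{R}$ be compact. There are positive constants $\eps_0$, $c$ and $C$ such that the following holds under $\PP_\vt$, $\vt\in\Theta$, both for $\Xi$ and for $\Xi'$.

$(i)$ The sequence $(m_k,\log a_k)$ converges to a finite limit $(m,\log a)$, almost surely and also in probability uniformly on $\Theta$. The law of $(\Xi,m,a)$ is weakly continuous in $\vt$.

$(ii)$ Let $0<\eps\leq\eps_0$ and $y\geq1$. With probability at least $1-Ce^{-cy}$, for all $u\in[\eps,2\eps]$ and with $k=k_u$,
\[
|m_k-m|+\eps b_k\leq C\eps^{1-2\kappa}y^\kappa a\quad\text{and}\quad|\log(a_k/a)|\leq C\eps\log(2y).
\]
\end{lemma}

\begin{proof}
Fix $\rho$ with $\max_\Theta\kappa<\rho<1/2$. For $0<\eps\leq1$ and an integer $K\geq\eps^{-2}$, consider the event
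\[
\mathcal{E}(K,\eps):=\{|\vt_k-\vt|\leq\eps(K/k)^\rho\text{ for all }k\geq K\}.
\]
For both $\Xi$ and $\Xi'$, the vector $k(\vt_k-\vt)$ is a sum of independent centred terms with a uniformly bounded exponential moment. The maximal form of Bernstein's inequality gives $\PP(\max_{k\leq N}k|\vt_k-\vt|\geq v)\leq4e^{-cv^2/N}$ for $0<v\leq N$. We take $N=2^{j+1}K$ and $v=\eps K2^{j(1-\rho)}$ and sum over $j\geq0$, to get
\begin{equation}\label{Bern}
1-\PP_\vt(\mathcal{E}(K,\eps))\leq4\sum_{j\geq0}\exp(-c\eps^2K2^{j(1-2\rho)})\leq Ce^{-c\eps^2K}.
\end{equation}
On $\mathcal{E}(K,\eps)$, apply Lemma \ref{L1} with $k=2^jK$ and $\Delta=\eps2^{-j\rho}$. On the block $[2^jK,2^{j+1}K]$, the oscillation of $\log a_k$ is at most $C\eps2^{-j\rho}$. So $a_k$ converges to some $0<a<\infty$. The oscillation of $m_k$ on the block is then at most $C\eps K^\kappa a2^{-j(\rho-\kappa)}$. So $m_k$ converges too, and
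\begin{equation}\label{up}
|\log(a_K/a)|\leq C\eps,\qquad|m_K-m|\leq C\eps K^\kappa a.
\end{equation}

For $(i)$, take $\eps=K^{-\rho}$ and let $K\to\infty$. Then $\eps^2K\to\infty$ and $\eps K^\kappa\to0$, uniformly on $\Theta$. Almost sure convergence follows from \eqref{Bern}. The first part of \eqref{up} shows that $\log a$ is uniformly tight, and \eqref{up} then gives uniform convergence in probability. The triple $(\Xi^{[K]},m_K,a_K)$, in which the terms of $\Xi$ after the $K$th are replaced by $\vt$, thus approximates $(\Xi,m,a)$ in probability uniformly on $\Theta$. Its law is weakly continuous in $\vt$, since it is a continuous function of $\vt$ and of $K$ terms. The same is therefore true of $(\Xi,m,a)$, and of its continuous image $(\Xi',m,a)$.

For $(ii)$, let $\eps\leq1/2$ and $K:=\lceil y\eps^{-2}\rceil$, and work on $\mathcal{E}(K,\eps)$. For $u\in[\eps,2\eps]$, the integer $k=k_u$ satisfies $(2\eps)^{-2}\leq k\leq K$, and $|\vt_i-\vt|\leq2\eps$ for all $i\geq k$. Put $K_j:=\max(k,\lceil2^{-j}K\rceil)$, and let $j^*$ be the first index with $K_{j^*}=k$. Then $j^*\leq C\log(2y)$, and $K_j\leq2^{2-j}K$ for $j\leq j^*$. Lemma \ref{L1} applies to each block $[K_{j+1},K_j]$ with $\Delta=2\eps$. With \eqref{up}, it yields
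\[
|\log(a_{K_j}/a)|\leq C\eps(j+1),\qquad0\leq j\leq j^*.
\]
Taking $j=j^*$ gives the second inequality of $(ii)$. If $\eps_0$ is small enough, we also get $b_{K_j}\leq CaK^\kappa2^{-j\kappa/2}$. Hence, by Lemma \ref{L1} again,
\[
|m_k-m_K|+\eps b_k\leq C\eps\sum_{j=0}^{j^*}b_{K_j}\leq C\eps K^\kappa a.
\]
Since $\eps K^\kappa\leq2\eps^{1-2\kappa}y^\kappa$, the first inequality of $(ii)$ follows from \eqref{up}. The probability is bounded by \eqref{Bern}.
\end{proof}

\section*{\textbf{References}}
{\small\parindent0pt\parskip3pt

Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley, New York.

Brahimi, B., Meraghni, D., Necir, A. and Yahia, D. (2013). A bias-reduced estimator for the mean of a heavy-tailed distribution with an infinite second moment. \emph{J. Statist. Plann. Inference} \textbf{143}, 1064--1081.

Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} \textbf{24}, 2524--2535.

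Cs\"org\H{o}, S., Horv\'ath, L. and Mason, D.M. (1986). What portion of the sample makes a partial sum asymptotically stable or normal? \emph{Probab. Theory Related Fields} \textbf{72}, 1--16.

Dang, T., Lee, J.C.H., Song, M. and Valiant, P. (2023). Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. arXiv:2311.12784.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R.I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} \textbf{44}, 2695--2725.

Drees, H. (2001). Minimax risk bounds in extreme value theory. \emph{Ann. Statist.} \textbf{29}, 266--294.

Drees, H. and Kaufmann, E. (1998). Selecting the optimal sample fraction in univariate extreme value estimation. \emph{Stochastic Process. Appl.} \textbf{75}, 149--172.

Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A. (2008). Statistics of extremes under random censoring. \emph{Bernoulli} \textbf{14}, 207--227.

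Fithian, W. and Wager, S. (2015). Semiparametric exponential families for heavy-tailed data. \emph{Biometrika} \textbf{102}, 486--493.

Gill, R.D. (1980). \emph{Censoring and Stochastic Integrals}. Mathematical Centre Tracts 124, Amsterdam.

de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer, New York.

Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} \textbf{12}, 1079--1084.

Hjort, N.L. and Fenstad, G. (1992). On the last time and the number of times an estimator is more than $\eps$ from its target value. \emph{Ann. Statist.} \textbf{20}, 469--489.

Johansson, J. (2003). Estimating the mean of heavy-tailed distributions. \emph{Extremes} \textbf{6}, 91--109.

Novak, S.Y. (2014). Lower bounds to the accuracy of inference on heavy tails. \emph{Bernoulli} \textbf{20}, 979--989.

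van Parys, B.P.G. and Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

Peng, L. (2001). Estimating the mean of a heavy tailed distribution. \emph{Statist. Probab. Lett.} \textbf{52}, 255--264.

Romano, J.P. and Wolf, M. (1999). Subsampling inference for the mean in the heavy-tailed case. \emph{Metrika} \textbf{50}, 55--69.

Soltane, L., Meraghni, D. and Necir, A. (2015). Estimating the mean of a heavy-tailed distribution under random censoring. arXiv:1507.03178.

Stute, W. (1995). The central limit theorem under random censorship. \emph{Ann. Statist.} \textbf{23}, 422--439.

Zolotarev, V.M. (1986). \emph{One-dimensional Stable Distributions}. American Mathematical Society, Providence.

}
\end{document}
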